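# Limit laws for exponential last passage percolation with a dilute heavy-tailed impurity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal weight $T_n$ of an up-right path across an $n\times n$ square whose independent weights follow a mixture model. The main component is standard exponential. The impurity has proportion $\varepsilon_n=o(n^{-2/3})$ and an arbitrary nonnegative law, which may depend on $n$. We find all limit laws of $(T_n-4n)/(2^{4/3}n^{1/3})$. Each is the law of a constant $a\ge0$ plus the passage value of the directed landscape with Poisson rewards, whose intensity $\nu$ satisfies $\int\min(u^3,u^{1/2})\,\nu(du)<\infty$. We also give necessary and sufficient conditions for tightness and for the Tracy–Widom limit. For an untruncated regularly varying impurity of index $\alpha\in(1/2,3)$, the Tracy–Widom law gives way to a new heavy-tailed law at $\varepsilon_n=n^{(\alpha-5)/3+o(1)}$.

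## 1 Introduction

Let the sites $z$ of the square $\{0,\dots,n\}^2$ carry independent weights with the mixture distribution

$$\mathbb P\{X_{nz}\le x\}=(1-\varepsilon_n)(1-e^{-x})+\varepsilon_nF_n(x),\qquad x\ge0,\tag{1}$$

where the impurity $F_n$ is any distribution function on $[0,\infty)$. We are interested in the last passage time

$$T_n=\max_\pi\sum_{z\in\pi\setminus\{0\}}X_{nz},$$

where $\pi$ runs over the up-right paths from $0$ to $\mathbf n=(n,n)$.

Triangular arrays with a light-tailed main component and a vanishing heavy-tailed impurity were studied by Panov [27] for sums, and by Panov and Morozova [28] for the largest entry. In [28] the limit changes from Gumbel to Fréchet as $\varepsilon_n$ grows, and nonclassical laws appear at the transition. That paper also points out the lack of a general description of the possible limits, comparable to the one available for sums. Its term "heavy-tailed impurity" comes from planar percolation [6]. We take these questions to the maximum $T_n$ of strongly dependent path sums. How much impurity does the light-tailed limit tolerate, and which laws can replace it?

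Without impurity, Johansson [24] proved that

$$\bar T_n=\frac{T_n-4n}{s_n},\qquad s_n=2^{4/3}n^{1/3},$$

converges to the GUE Tracy–Widom law, denoted TW. The full scaling limit is the directed landscape [13, 15]. For purely regularly varying weights of index $\alpha<2$, Hambly and Martin [22] obtained a Poisson variational limit. The Tracy–Widom law is predicted to break down at $\alpha=5$; see [9], and [3, 20] for recent work on heavy-tailed weights.

Transitions caused by heavy tails have been established for polymers whose inverse temperature tends to zero [1, 7, 18]. There the large weights compete with a random walk. Krishnan and Quastel [25] proved stability of the Tracy–Widom law under perturbations that match moments, also at high temperature. We know of no earlier limit theorem in which heavy tails and the directed landscape both contribute.

In Section 2 we answer both questions for an arbitrary impurity, under the normalisation above and the single assumption

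$$n^{2/3}\varepsilon_n\to0.\tag{2}$$

This assumption says that a fixed path meets $o(s_n)$ impurities on average. The answer, Theorem 1, has the form of a Lévy–Khintchine theorem.

In Section 3 we apply it to the regularly varying and truncated regularly varying impurities of [28]. For $1/2<\alpha<3$ and no truncation, the critical proportion is $n^{(\alpha-5)/3+o(1)}$. This exponent agrees with the prediction of [9], although we do not treat the undiluted model. All proofs are in the appendices.

## 2 Exponential mixture with an arbitrary impurity

Let $\mathcal L(x,s;y,t)$, $s<t$, be the directed landscape. The variable $\mathcal L(0,0;0,1)$ has the law TW. Given a measure $\nu$ on $(0,\infty)$, take an independent Poisson process of points $(q,u)=((x,t),u)$ in $\mathbb R\times(0,1)\times(0,\infty)$ with intensity $dx\,dt\,\nu(du)$. Define

$$\mathcal L^\nu=\sup\Big\{\sum_{i=0}^k\mathcal L(q_i;q_{i+1})+\sum_{i=1}^ku_i\Big\},\qquad q_0=(0,0),\quad q_{k+1}=(0,1).\tag{3}$$

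The supremum is over $k\ge0$ and over Poisson points $(q_1,u_1),\dots,(q_k,u_k)$ with increasing times.

The mixture enters through one finite measure $\mu_n$ on $[0,\infty)$. Let $\xi_n\sim F_n$, and put

$$\nu_n(du)=(2n)^{5/3}\varepsilon_n\,\mathbb P\{\xi_n/s_n\in du\},\qquad \phi_n(u)=\min(u^3,u^{1/2},n^{1/3}),\qquad \mu_n(du)=\phi_n(u)\,\nu_n(du).$$

We write $\|\mu_n\|$ for its total mass.

**Theorem 1.** *Consider the array (1) and assume (2).*

*(i) If $\mu_n$ converges weakly to a finite measure $\mu$ on $[0,\infty)$, then $\bar T_n$ converges in law to the almost surely finite variable $\mathcal L^\nu+a$, where*

$$a=\frac{\mu\{0\}}6,\qquad \nu(du)=\frac{\mu(du)}{\min(u^3,u^{1/2})}\quad\text{on }(0,\infty).$$

*(ii) The sequence $\bar T_n$ is tight if and only if the measures $\mu_n$ have bounded mass and are tight. If $\|\mu_n\|\to\infty$, then $\bar T_n\to+\infty$ in probability.*

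*(iii) The possible limit laws of $\bar T_n$ are exactly the laws of $\mathcal L^\nu+a$ with*

$$a\ge0,\qquad \int_0^\infty\min(u^3,u^{1/2})\,\nu(du)<\infty.$$

*(iv) $\bar T_n$ converges to TW if and only if $\|\mu_n\|\to0$, that is, if and only if*

$$\varepsilon_n\,\mathbb E\min\big(n^{2/3}\xi_n^3,\ n^{3/2}\xi_n^{1/2},\ n^2\big)\to0.$$

*Proof.* See Appendix E.

The two exponents have a simple meaning. A small reward $u$ is collected from a distance of order $u^2$, which gives the factor $u^3$. A large reward pays for a parabolic detour of width $u^{1/2}$. Assumption (2) cannot be dropped from (iv), as the example $F_n(x)=1-e^{-x}$ shows.

The main difficulty is that impurities cooperate, because a detour towards one of them can make others accessible. We therefore insert them one antidiagonal at a time. The part of the square not yet changed contributes a random walk, and the changed part contributes a function about which we know nothing. Lemma 3 controls the near-maximisers of their sum uniformly in that function. Replacement along the time direction was used for another purpose in [16]. Near-maximisers of specific profiles were studied in [10, 21].

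## 3 Exponential–RV and exponential–truncated RV mixtures

Let $F$ be a distribution function on $[0,\infty)$ with $\bar F(x)=1-F(x)=x^{-\alpha}L(x)$, where $L$ is slowly varying. Following [28], we truncate it at a level $M_n\to\infty$:

$$F_n(x)=F(\min(x,M_n))/F(M_n).\tag{4}$$

The choice $M_n=\infty$ means no truncation. If $\alpha>3$, Theorem 1(iv) gives the limit TW whenever (2) holds. For smaller $\alpha$ there is a transition, governed by the parameter $\theta_n$ in Table 1.

**Table 1.** Critical limits for the impurity (4).

| Case | Conditions | $\theta_n$ | Limit when $\theta_n\to\theta\in(0,\infty)$ |
|---|---|---|---|
| (M1) | $\frac12<\alpha<3$, $M_n/s_n\to\infty$ | $(2n)^{5/3}\varepsilon_n\bar F(s_n)$ | $\bar T_n\Rightarrow\mathcal L^\nu$, $\nu(du)=\theta\alpha u^{-\alpha-1}du$ |
| (M2) | $0<\alpha<3$, $M_n/s_n\to0$ | $(2n)^{5/3}\varepsilon_n(M_n/s_n)^3\bar F(M_n)$ | $\bar T_n\Rightarrow\mathrm{TW}+\dfrac{\alpha\theta}{6(3-\alpha)}$ |
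| (M3) | $0<\alpha<3$, $M_n/s_n\to\bar u\in(0,\infty)$ | $(2n)^{5/3}\varepsilon_n\bar F(s_n)$ | as in (M1), with $\nu$ restricted to $(0,\bar u)$ |
| (M4) | $0<\alpha<\frac12$, $M_n=\infty$ | $n^2\varepsilon_n\bar F(n)$ | $T_n/n\Rightarrow\mathcal A$ |

Cases (M1)–(M3) are the soft, hard and intermediate truncation regimes. In case (M4),

$$\mathcal A=\sup\Big\{\sum_{i=0}^k\Gamma(q_{i+1}-q_i)+\sum_{i=1}^ku_i\Big\},\qquad\Gamma(x,y)=(\sqrt x+\sqrt y)^2.$$

Here $(0,0)=q_0<q_1<\dots<q_{k+1}=(1,1)$ coordinatewise, and the $(q_i,u_i)$, $1\le i\le k$, are points of a Poisson process on $(0,1)^2\times(0,\infty)$ with intensity $\theta\,dq\,\alpha u^{-\alpha-1}du$.

**Theorem 2.** *Consider the array (1), (4) under (2). In each case of Table 1:*

*(i) $\bar T_n$ converges to TW if and only if $\theta_n\to0$;*

*(ii) if $\theta_n\to\theta\in(0,\infty)$, the limit is the one in the table;*

*(iii) if $\theta_n\to\infty$, then $\bar T_n\to+\infty$ in probability.*

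*The critical limit in (M1) satisfies $\mathbb P\{\mathcal L^\nu>y\}\ge cy^{1/2-\alpha}$ for some $c>0$ and all large $y$, so it is not of Tracy–Widom type. The critical limit in (M4) is discontinuous: $0<\mathbb P\{\mathcal A=4\}<1$.*

*Proof.* See Appendix F.

## 4 Conclusion

1. For exponential last passage percolation with an arbitrary nonnegative impurity of proportion $o(n^{-2/3})$, we have described all limit laws of $\bar T_n$. We have also given exact criteria for tightness and for the Tracy–Widom limit.
2. Impurities of size comparable to $n^{1/3}$ survive as Poisson rewards in the directed landscape. Smaller ones add up to an explicit deterministic shift.
3. The truncation regimes of [28] reappear, and for $\alpha<1/2$ so does a discontinuous critical law.
4. The proofs use the exact solvability of the main component, which is the Weibull law with shape parameter one. Other shape parameters, denser impurities and the limit laws above the transition are not covered.

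## Appendix A. The model without impurity

For $z=(i,j)$, call $|z|=i+j$ the *level* and $d(z)=i-j$ the *offset*. For weights $w$ on $\mathbb Z^2$, let $G^w(u,v)$ be the largest weight of an up-right path from $u$ to $v$, not counting $w_u$. It equals $-\infty$ if there is no such path. Let $\omega$ be i.i.d. standard exponential weights, $G=G^\omega$ and $G_n=G(0,\mathbf n)$. Maximising paths for $G$ or $\mathcal L$ are called geodesics. The constants $C,c$ never depend on $n$.

We use the following known results.

**(K1)** [15, Theorems 1.7 and 1.8, Remark 1.10]. In the coordinates

$$p_n(z)=\big(d(z)/(2^{5/3}n^{2/3}),\ |z|/(2n)\big),$$

the functions $(G(u,v)-2|v-u|)/s_n$ can be coupled to converge almost surely to $\mathcal L$, uniformly on compact subsets of $\{s<t\}$. In this coupling, rescaled geodesics whose endpoints converge to a pair with $s<t$ are precompact, and their limits are geodesics of $\mathcal L$. Note that a unit of area contains $(2n)^{5/3}$ sites.

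**(K2)** [24, 26]. Uniformly for $i/j$ in a compact subset of $(0,\infty)$,

$$G(0,(i,j))=(\sqrt i+\sqrt j)^2+O_{\mathbb P}((i+j)^{1/3}).$$

With $m=i+j$ and $d=i-j$, the main term is at least $2m-d^2/m$.

**(K3)** [2; 19, (2.8) and Proposition 2.1]. Give the positive horizontal and vertical axes exponential weights with rates $w$ and $1-w'$, where $w,w'\in(0,1)$. Let $\hat G$ be the resulting passage time from the origin. Rains' identity states that

$$\log\mathbb Ee^{(w-w')\hat G(i,j)}=\int_{w'}^w\Big(\frac i\rho+\frac j{1-\rho}\Big)d\rho.$$

If $w=w'=1/2$, the increments of $\hat G$ between consecutive sites of a level are i.i.d. with density $\frac14e^{-|y|/2}$. We call a random walk with such steps a *Laplace walk*.

**(K4)** The landscape has the following properties.

- It is continuous and satisfies $\mathcal L(p;q)=\max_w[\mathcal L(p;w,t)+\mathcal L(w,t;q)]$ at intermediate times $t$. It is independent over disjoint time intervals. It tends to $-\infty$ as one spatial argument tends to $\pm\infty$, locally uniformly in the other arguments. The law of $\mathcal L(x,s;y,t)$ is that of $(t-s)^{1/3}\mathrm{TW}-(x-y)^2/(t-s)$. Geodesics exist between all time-ordered pairs, and are almost surely unique for a fixed pair [13].
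- On compact intervals, its increments in one spatial variable are absolutely continuous with respect to Brownian motion of variance 2 [11].
- Almost surely, every sequence of geodesics whose endpoints converge to a pair with $s<t$ has a subsequence converging to a geodesic. This subsequence eventually coincides with its limit on each compact interval of interior times [5, 14].
- Almost surely, the restriction of any geodesic to a compact interval of interior times is the unique geodesic between its endpoints. This is the absence of geodesic bubbles [8, 12].

**Lemma 1.** *If $v\ge0$, $m=|v|\ge1$, $d=d(v)$ and $0<\lambda\le1/8$, then*

$$\log\mathbb Ee^{\lambda(G(0,v)-2m)}\le11m\lambda^3-\lambda d^2/(4m).$$

*Proof.* By symmetry let $d\ge0$. Use (K3) with $w'=\frac12+\frac d{8m}$ and $w=w'+\lambda$, noting that $\hat G$ dominates $G$ stochastically. For $\rho=\frac12+y$ the integrand equals

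$$2m+\frac{8my^2-4yd}{1-4y^2}.$$

On the range of integration, $0\le y\le1/4$ and $8my^2-4yd\le8m\lambda^2-3d^2/(8m)$. The claim follows. ∎

For an integer $r\ge16$, the *$r$-cell* of index $j$ on a given level consists of the sites with $jr^2\le d(z)<(j+1)r^2$. For two cells with indices $j,j'$ whose levels differ by $m\in[0,r^3]$, put

$$W(j,j')=r^{-1}\max_{u,v}\,(G(u,v)-2m),$$

where $u$ and $v$ range over the two cells.

**Lemma 2.** *With absolute constants, $\mathbb Ee^{2W(j,j')}\le Ce^{-c(j-j')^2}$.*

*Proof.* We step back from both cells, as in [4]. Fix sites $u_0,v_0$ in the two cells, and let $u'=u_0-(r^3,r^3)$ and $v'=v_0+(r^3,r^3)$. Condition on the weights between the two levels. They determine the maximising pair $(u,v)$.

By (K2) and independence, both $G(u',u)$ and $G(v,v')$ exceed $4r^3-Cr$ with conditional probability at least $1/4$. On this event $G(u',v')-2|v'-u'|\ge r(W-2C)$. Now apply Lemma 1 with $\lambda=2/r$. ∎

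Take $r\asymp n^{1/3}$ in Lemma 2, sum over the cells and use Markov's inequality. We obtain $c_0>0$ such that, for any $0\le k\le N\le3n$,

$$\begin{aligned}G(0,v)&\le2k-2c_0d(v)^2/n+O_{\mathbb P}(n^{1/3}),\\ G(v,v')&\le2(N-k)+c_0d(v)^2/n+O_{\mathbb P}(n^{1/3}),\end{aligned}\tag{5}$$

simultaneously for all $v$ on level $k$ and $v'$ on level $N$. The errors are tight uniformly in $k$ and $N$.

Call a random path from $0$ to level $N$ *near-optimal* if its $\omega$-weight is at least $2N-O_{\mathbb P}(n^{1/3})$. By (5), at any deterministic level $k$ such a path has

$$\text{offset }O_{\mathbb P}(n^{2/3})\quad\text{and accumulated weight }2k+O_{\mathbb P}(n^{1/3}).\tag{6}$$

## Appendix B. Near-maximisers of a random walk plus an arbitrary function

**Lemma 3.** *Let $S$ be a Laplace walk on $\mathbb Z$, and let $f$ be a real function on a finite set $\mathcal X\subset\mathbb Z$. Put*

$$\Delta_x=\max_{y\in\mathcal X}(f(y)+S_y)-f(x)-S_x,\qquad\mathcal N(h)=\{x\in\mathcal X:\Delta_x\le h\}.$$

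*There is an absolute constant $C$ such that for all $h,w\ge1$,*

$$\mathbb E|\mathcal N(h)|^2\le Ch^4,\qquad\mathbb P\{\operatorname{diam}\mathcal N(h)>wh^2\}\le Cw^{-1/4}.$$

*Proof.* **Step 1. Notation.** For $h$ a power of two, divide $\mathbb Z$ into the intervals $J=[jh^2,(j+1)h^2)$. For those meeting $\mathcal X$, let $\Delta_J=\min_{x\in J\cap\mathcal X}\Delta_x$. Let $N_h(t)$ count the intervals with $\Delta_J\le th$. The number $A=\sup_h\mathbb EN_h(1)^2$ is finite because $\mathcal X$ is finite. The partitions are nested, so rounding $t$ up to a power of two gives

$$\mathbb EN_h(t)^2\le16t^4A,\qquad t\ge1.$$

Fix $J$ and call the steps $Y_i=S_i-S_{i-1}$ with $(j-1)h^2<i\le(j+2)h^2$ *local*. Put $b_i=2/h$ on the first third of them, $b_i=0$ on the second third and $b_i=-2/h$ on the last third. Let $Q_J$ be the larger of

$$\frac1h\operatorname{osc}\big(S;[(j-1)h^2,(j+2)h^2]\big)\qquad\text{and}\qquad\frac12\sum_i(|Y_i+b_i|-|Y_i|).$$

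The second quantity is a sum of $2h^2$ independent terms, each bounded by $1/h$ and with mean at most $1/(2h^2)$. The inequalities of Doob and Hoeffding give $\mathbb P\{Q_J\ge k\}\le Ce^{-ck}$ with absolute constants. Fix $k_0$ with $\mathbb P\{Q_J\le k_0\}\ge1/2$.

A superscript $0$ marks quantities computed after setting the local steps of $J$ to zero. These quantities are independent of the local steps, and the operation changes each $\Delta_x$ by at most $hQ_J$. Hence, for $t\ge1$,

$$\sum_J\mathbb E\big[N_h^0(t);\,\Delta_J^0\le th\big]\le2\,\mathbb EN_h(t+k_0)^2\le Ct^4A.\tag{7}$$

**Step 2. The second moment.** Write $\mathbb EN_h(1)^2=\sum_J\mathbb E[N_h(1);\Delta_J\le h]$. By independence and (7) with $t=k+2$, the events $\{k\le Q_J<k+1\}$ contribute at most $Ce^{-ck}(k+2)^4A$. Choose an absolute $k_1$ such that the sum of these bounds over $k\ge k_1$ is at most $A/2$.

On $\{Q_J<k_1\}$ replace each local step $Y_i$ by $Y_i+b_i$. This decreases the joint density by a factor of at most $e^{k_1}$. Up to a constant, it adds to $S$ a trapezoid that equals $2h$ on $J$ and vanishes outside $J$ and its two neighbours. If $\Delta_J\le h$, the new maximiser lies in one of these three intervals. Also, the old $N_h(1)$ is at most the new $N_h(3)$.

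The maximiser is almost surely unique, so these events contribute at most $3e^{k_1}\mathbb EN_h(3)\le C\sqrt A$. Thus $A\le A/2+C\sqrt A$, and so $A\le C$. Since $|\mathcal N(h)|\le h^2N_h(1)$, the first claim follows.

**Step 3. The diameter.** We may assume $w\ge8$. Suppose that $x,y\in\mathcal N(h)$ and $y-x>wh^2$. Choose a power of two $H$ with $2H^2\le y-x<8H^2$. Then $H>h\sqrt{w/8}\ge h$. At scale $H$, the points lie in intervals $J,J'$ whose indices satisfy $2\le j'-j\le8$. Moreover, $\Delta_J\le H$ and $|\Delta_J-\Delta_{J'}|\le h$.

The difference $\Delta_J-\Delta_{J'}$ equals $S_{(j+2)H^2}-S_{(j+1)H^2}$ plus a function of the other steps. This increment consists of local steps and has density at most $C/H$. Given the nonlocal steps, the event

$$\{|\Delta_J-\Delta_{J'}|\le h,\ k\le Q_J<k+1\}$$

therefore has probability at most $C(h/H)^{1/2}e^{-ck/2}$. On this event, $\Delta_J\le H$ implies $\Delta_J^0\le(k+2)H$. Sum over $J$ using (7), and then over $J'$, $k$ and $H$. The result is at most $Cw^{-1/4}$. ∎

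## Appendix C. Upper bounds for the effect of an impurity

It is easier to add impurities than to substitute them. A *field* is a family of nonnegative weights independent of $\omega$. For an i.i.d. field $\eta$, the same letter denotes a single entry.

Let $v_n$ be sites with $p_n(v_n)\to(x,t)$, $0<t\le1$. Put $N=|v_n|$ and

$$D(\eta)=G^{\omega+\eta}(0,v_n)-G(0,v_n).$$

This function is nonnegative, increasing and convex. Therefore

$$D(\eta+\zeta)\le D\big(\eta/(1-\kappa)\big)+D(\zeta/\kappa),\qquad0<\kappa<1.\tag{8}$$

**The stationary problem.** Replace $\omega$ on level $N$ by an independent Laplace walk $S$ with $S(v_n)=0$. Add $\eta$, and let $Z(\eta)$ be the largest weight of a path from $0$ to level $N$. The *deficit* of a site is the optimal value minus the best value among paths through that site. Let $\Delta_z^k$ be the deficit when $\eta$ is added only on the levels below $k$.

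In that problem, the best value through a site $z$ of level $k$ is $f(z)+g(z)$. Here $f$ depends on the levels below $k$, and $g$ on the remaining levels. The function $g$ is a Laplace walk. To see this, reflect the model (K3) with $w=w'=1/2$ and place its corner far to the north-east. Its values on level $N$ form a Laplace walk independent of the lower weights, and its lower values satisfy the same recursion as $g$.

Lemma 3 thus applies to $(\Delta^k_z)_{|z|=k}$, conditionally on $f$. Adding an i.i.d. field on level $k$ increases the expected optimal value by at most

$$\mathbb E\sum_{|z|=k}(\eta_z-\Delta_z^k)_+\le C\,\mathbb E(\eta+\eta^3).\tag{9}$$

This holds whatever field has been placed on the lower levels, provided it is independent of the new one. In particular, $\mathbb E[Z(\eta)-Z(0)]\le CN\,\mathbb E(\eta+\eta^3)$.

**Lemma 4.** *For $\delta,\beta>0$ there is $C$ such that, for all large $n$, all fields $\eta$ and all $y$,*

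$$\mathbb P\{D(\eta)>y+3\delta n^{1/3}\}\le\beta+C\,\mathbb P\{Z(\eta)-Z(0)>y\}.$$

*Proof.* For $v$ on level $N$ put $x_v=(d(v)-d(v_n))/n^{2/3}$. Use (K1) and continuity for small $|x_v|$, and (5) for the other $v$. This gives $C_1$ such that, with probability at least $1-\beta$, we have $\omega_{v_n}\le\delta n^{1/3}$ and

$$G(0,v)-G(0,v_n)\le n^{1/3}(\delta+C_1|x_v|-c_0x_v^2)\quad\text{for all }v.$$

Consider also the event that $S(v)\le n^{1/3}(\delta-C_1|x_v|+c_0x_v^2)$ for all $v$. It is independent of $(\omega,\eta)$. By Donsker's theorem and Kolmogorov's maximal inequality, its probability is bounded away from zero.

When both events occur, $Z(0)\le G(0,v_n)+2\delta n^{1/3}$. Hence $Z(\eta)-Z(0)\ge D(\eta)-3\delta n^{1/3}$, and the lemma follows. ∎

In the rest of this appendix $v_n=\mathbf n$. For an i.i.d. field put $\Theta_n(\eta)=(2n)^{5/3}\,\mathbb E\phi_n(\eta/s_n)$. Note that $\Theta_n(b\eta)\le b^3\Theta_n(\eta)$ for $b\ge1$.

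**Lemma 5.** *(a) For $\delta,\beta>0$ there is $C$ such that, for all large $n$ and all i.i.d. fields,*

$$\mathbb P\{D(\eta)>\delta s_n\}\le\beta+C\big(\Theta_n(\eta)+n^{2/3}\,\mathbb P\{\eta>0\}\big).$$

*(b) Let $\eta$ be i.i.d. with $\mathbb P\{\eta>0\}=O(n^{-5/3})$. Suppose that the nonzero values of $\eta/s_n$ lie in a fixed compact subset of $(0,\infty)$. If $\eta^R$ is the restriction of $\eta$ to $\{|d(z)|>Rn^{2/3}\}$, then*

$$\lim_{R\to\infty}\limsup_n\mathbb P\{D(\eta^R)>0\}=0.$$

*Proof.* For $z$ in the square let $\tilde\Delta_z=(4n-G(0,z)-G(z,\mathbf n))/s_n$. Lemma 1 with $\lambda=1/s_n$ gives

$$\mathbb P\{\tilde\Delta_z\le2u\}\le C\exp\big(2u-c\,d(z)^2n^{-4/3}\big).\tag{10}$$

Bounding the probability by one when $|d(z)|\le C\sqrt u\,n^{2/3}$, we obtain $\sum_z\mathbb P\{\tilde\Delta_z\le2u\}\le Cn^{5/3}\phi_n(u)$ for $u\ge1$.

Let $\zeta$ be a field whose nonzero values are at least $bs_n$, for a fixed $b>0$. Choose $u_0\ge1$ such that $G_n\ge4n-u_0s_n$ with probability at least $1-\beta$, and put $u_j=2^ju_0$. Suppose that this event occurs and that $D(\zeta)>0$.

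An optimal path for $\omega+\zeta$ then collects a $\zeta$-weight $Hs_n$ with $H\ge b$. Its $\omega$-weight is at least $G_n-Hs_n$. Let $j$ be minimal with $H\le u_j$. Then $H\ge cu_j$, and every site of the path has $\tilde\Delta_z\le2u_j$. Markov's inequality and independence give

$$\mathbb P\{D(\zeta)>0\}\le\beta+C\sum_{j\ge0}\frac1{u_j}\sum_z\mathbb E\Big[\frac{\zeta_z}{s_n};\frac{\zeta_z}{s_n}\le u_j\Big]\,\mathbb P\{\tilde\Delta_z\le2u_j\}.\tag{11}$$

For (b), take $\zeta=\eta^R$. The $j$th term is at most $C2^{-j/2}$. By (10) it tends to zero as $R\to\infty$, uniformly in $n$. This proves (b).

For (a), use (8) with $\kappa=1/2$ to separate the values above and below $s_n$. For $t\ge1$ we have $\sum_{j:u_j\ge t}t\phi_n(u_j)/u_j\le C\phi_n(t)$, since $\phi_n(u)/\sqrt u$ is nonincreasing on $[1,\infty)$. So for $\zeta=2\eta\mathbf 1\{\eta>s_n\}$, the bound (11) is at most $\beta+C\Theta_n(\eta)$.

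For $\zeta=2\eta\mathbf 1\{\eta\le s_n\}$, (9) gives

$$\mathbb E[Z(\zeta)-Z(0)]\le Cs_n\big(\Theta_n(\eta)+n^{2/3}\mathbb P\{\eta>0\}\big).$$

Lemma 4 and Markov's inequality finish the proof. ∎

We realise the array (1) as $X=(1-I)\omega+\eta$ with $\eta=I\xi$. Here the $I_z$ are Bernoulli variables with mean $\varepsilon_n$, the $\xi_z$ have law $F_n$, and all variables are independent. Then $\Theta_n(\eta)=\|\mu_n\|$.

**Lemma 6.** *Under (2), for each $\kappa\in(0,1)$,*

$$D((1-\kappa)\eta)-o_{\mathbb P}(s_n)\le T_n-G_n\le D(\eta).$$

*Proof.* The upper bound follows from $X\le\omega+\eta$. Write $G[w]=G^w(0,\mathbf n)$. Let $\omega'$ be an independent copy of $\omega$, and put $\omega^*=(1-I)\omega+I\omega'$. Then $\omega^*$ is i.i.d. exponential and independent of $(I,I\omega)$.

Evaluating the weights along geodesics shows that $G[\omega]$ and $G[\omega^*]$ each exceed $G[(1-I)\omega]$ by a nonnegative variable of mean at most $\varepsilon_n\mathbb EG_n=o(s_n)$. Lemma 5(a), with $\omega^*$ in place of $\omega$, now gives $G[\omega^*+I\omega/\kappa]=G_n+o_{\mathbb P}(s_n)$. Finally,

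$$\omega+(1-\kappa)\eta\le(1-\kappa)X+\kappa(\omega^*+I\omega/\kappa).$$

Convexity yields $0\le D((1-\kappa)\eta)\le(1-\kappa)(T_n-G_n)+o_{\mathbb P}(s_n)$, which implies the lower bound. ∎

## Appendix D. Law of large numbers for small impurities

**Proposition 1.** *Let $v_n$, $N$ and $D$ be as at the start of Appendix C. Let $\eta$ be an i.i.d. field with $\mathbb E\eta^3=O(n^{-2/3})$. Suppose that its nonzero values lie in $[h_n,h_n']$, where $h_n\to\infty$ and $h_n'=o(n^{1/3})$. Then*

$$D(\eta)=\frac N{24}\,\mathbb E\eta^3+o_{\mathbb P}(n^{1/3}).$$

*Proof.* **Step 1. A law of large numbers in the landscape.** The Bessel picture around a geodesic, and its asymptotic independence at distinct times, come from [14]. We derive the version needed here. Put

$$\Delta_{p,q}(w,t)=\mathcal L(p;q)-\mathcal L(p;w,t)-\mathcal L(w,t;q),\qquad A_\sigma^{p,q}(t)=\frac1{4\sigma^3}\int_{\mathbb R}(\sigma-\Delta_{p,q}(w,t))_+\,dw.$$

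Suppose that the geodesic $\gamma$ from $p$ to $q$ is unique. Let $q_-,q_+$ be interior points of $\gamma$ lying strictly before and strictly after a compact time interval $\mathcal T$. Then there is $\epsilon>0$ such that

$$\min(\Delta_{p',q'},\epsilon)=\min(\Delta_{q_-,q_+},\epsilon)\quad\text{on }\mathbb R\times\mathcal T\tag{12}$$

for all $p',q'$ close enough to $p,q$.

Indeed, let $w$ be close to $\gamma(t)$. By (K4), geodesics from $p'$ to $(w,t)$ pass through $q_-$, those from $(w,t)$ to $q'$ pass through $q_+$, and those from $p'$ to $q'$ pass through both. So the two deficits are equal. For the other $w$, both deficits are bounded away from zero by uniqueness, continuity and decay at infinity.

Now fix deterministic $p,q,t$. The increments of $-\Delta_{p,q}(\cdot,t)$ are locally absolutely continuous with respect to Brownian motion of variance 4. Seen from its maximum on an interval, Brownian motion is absolutely continuous with respect to the negative of a two-sided three-dimensional Bessel process $\mathcal R$ [17, 23]. Scaling, transience and Blumenthal's zero–one law for $\mathcal R$ give, as $\sigma\to0$,

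$$A_\sigma^{p,q}(t)\Rightarrow A_*=\frac14\int_{\mathbb R}(1-2\mathcal R(w))_+\,dw.$$

They also show that this convergence is *mixing*: it holds conditionally on any fixed event of positive probability. Each half of $\mathcal R$ has expected occupation density $2y$, so

$$\mathbb EA_*=\frac12\int_0^{1/2}(1-2y)\,2y\,dy=\frac1{24}.$$

Take intermediate times $t_1<t_0<t_2$. By (12), almost surely there is a point $o=(w,t_0)$ with rational $w$ such that, for all small $\sigma$,

$$\big(A_\sigma^{p,q}(t_1),A_\sigma^{p,q}(t_2)\big)=\big(A_\sigma^{p,o}(t_1),A_\sigma^{o,q}(t_2)\big).$$

For each fixed $o$, the two entries on the right depend on independent time intervals. They therefore converge jointly, in the mixing sense, to independent copies of $A_*$. Partitioning according to $o$ shows that the left side has the same limit. A second moment computation now gives, for every $M$ and every compact interval $\mathcal T$ of intermediate times,

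$$\int_{\mathcal T}\min(A_\sigma^{p,q}(t),M)\,dt\to|\mathcal T|\,\mathbb E\min(A_*,M)\quad\text{in probability}.\tag{13}$$

**Step 2. Good crossings.** Fix a negative power of two $\beta<1/100$. Choose $M\ge1/\beta$ with $\mathbb E\min(A_*,M)\ge\frac1{24}-\beta$. Constants multiplying $\beta$ below are absolute.

Let $r$ be a large power of two, and put $\ell=r^3$. For $h>0$ put $\sigma=h/(2r)$. We use the following terms.

- A *block* is a set of levels $(i\ell,(i+1)\ell]$.
- Its *gates* are the levels $(i+\beta)\ell$ and $(i+1-\beta)\ell$. Its *inner* levels are those in $[(i+2\beta)\ell,(i+1-2\beta)\ell]$.
- A *crossing* $\gamma$ is a geodesic between sites on the levels $i\ell$ and $(i+1)\ell$.
- The *tube* of $\gamma$ consists of the sites on inner levels whose offset is within $2r^2$ of that of $\gamma$. It has at most $3r^5$ sites.

For $\rho\ge0$ define

$$\Delta_z^{\gamma,\rho}=\min_{x,y}\,[G(x,y)-G(x,z)-G(z,y)].$$

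Here $x\le z\le y$, and $x,y$ lie on the two gates with offsets within $2\rho r^2$ of those of $\gamma$. An empty minimum is $+\infty$. Put

$$V^\rho(\gamma)=\frac1\ell\sum_{k\text{ inner}}\min\Big(M,\ h^{-3}\sum_{z\in\text{tube},\,|z|=k}(h-\Delta_z^{\gamma,\rho})_+\Big).$$

Call $\gamma$ *good* if both $V^0(\gamma)$ and $V^\sigma(\gamma)$ are within $3\beta$ of $1/24$. Let $\chi(j,j')$ be the indicator that some crossing from the $r$-cell $j$ to the $r$-cell $j'$ is not good. We claim that for each fixed $j'-j$,

$$\lim_{\sigma_0\to0}\ \limsup_{r\to\infty}\ \sup_{\sigma\in[\sigma_0,2\sigma_0]}\mathbb P\{\chi(j,j')=1\}=0.\tag{14}$$

Apply (K1) with $\ell/2$ in place of $n$. The units of level, offset and weight become $\ell$, $2r^2$ and $2r$. Along convergent sequences of crossings and of values $\sigma$, the sums $V^0,V^\sigma$ converge to the corresponding integrals for a geodesic of $\mathcal L$ on $[0,1]$. The normalisation is the one in $A_\sigma$.

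The number $v=(1-4\beta)\,\mathbb E\min(A_*,M)$ lies within $2\beta$ of $1/24$. It therefore suffices to show that both integrals tend to $v$ in probability as $\sigma\to0$, uniformly over geodesics with endpoints in a fixed compact set.

Given $\sigma_m\to0$, pass to a subsequence along which (13) holds almost surely for $\mathcal T=[2\beta,1-2\beta]$ and all $p=(x,\beta)$, $q=(y,1-\beta)$ with rational $x,y$. Any sequence of geodesics $\gamma_m$ with bounded endpoints has a subsequence converging to a geodesic $\gamma$. By (K4), the restriction of $\gamma$ to $[\beta,1-\beta]$ is a unique geodesic. By (12), for large $m$ both integrals for $\gamma_m$ equal the integral in (13) for one fixed rational pair. So they tend to $v$, and (14) follows.

**Step 3. Most crossings of a near-optimal path are good.** By Lemma 2, $\sum_{j'}\mathbb Ee^{W(j,j')}\le C_0$. Put $b=(M/\beta)(\log(C_0+1)+2)$. By Lemma 2, the Cauchy–Schwarz inequality and (14), we can fix $\sigma_0$ so small that $M\sigma_0^{1/4}\le\beta$ and

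$$\sum_{j'}\mathbb Ee^{W(j,j')+b\chi(j,j')}\le C_0+1$$

for large $r$ and all $\sigma\in[\sigma_0,2\sigma_0]$.

For $h\in[h_n,2h_n']$, let $r=r(h)$ be the power of two with $h/(2r)\in[\sigma_0,2\sigma_0)$. Put $\Lambda=n^{1/3}/h$ and $K=\lceil\Lambda^{3/2}\rceil$. A *window* is a union of $K$ consecutive blocks between the levels $0$ and $N-1$. Since $K\ell=o(n)$, disjoint windows cover all but $o(n)$ of these levels.

Let $\gamma$ be a near-optimal path that is a geodesic inside a given window. We claim that

$$\mathbb P\{\text{more than }\beta K/M\text{ crossings of }\gamma\text{ in the window are not good}\}\to0.\tag{15}$$

Let $j_0,\dots,j_K$ be the indices of the cells that $\gamma$ visits at the ends of the blocks. By (6), with probability tending to one, $|j_0|\le K^2$ and $\sum_iW_i(j_i,j_{i+1})\ge-K$. Here the subscript $i$ indicates the block, and we used $\Lambda=o(K)$.

The blocks are independent. So the sum of $\exp\sum_i(W_i+b\chi_i)(j_i,j_{i+1})$ over all index sequences with $|j_0|\le K^2$ has mean at most $(2K^2+1)(C_0+1)^K$. Markov's inequality bounds the probability in (15) by $o(1)+(2K^2+1)e^{-K}$. This estimate is uniform in $h$ and in the window.

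**Step 4. The lower bound.** Let $\gamma$ be the optimal path for $G(0,v_n)$ or for $Z(0)$. It is near-optimal. In the second case this follows from (5) and the bound $S(v)\le c_0d(v)^2/n+O_{\mathbb P}(n^{1/3})$, which together force its final offset to be $O_{\mathbb P}(n^{2/3})$.

To a site $z$ with $\eta_z=h>0$, assign the block of length $r(h)^3$ containing its level. Put $U_z=(h-\Delta_z^{\gamma,0})_+$ if this block lies below level $N$ and $z$ is in the tube of its crossing by $\gamma$. Put $U_z=0$ in all other cases.

Given $(\omega,S)$, the $U_z$ are independent and bounded by $h_n'$. The size of the tubes shows that the conditional mean of $\sum_zU_z$ is $O(N\mathbb E\eta^3)=O(n^{1/3})$. Hence its conditional variance is $o(n^{2/3})$. By (15), the definition of $V^0$ and Fubini's theorem, the conditional mean is at least

$$\big(\tfrac1{24}-C\beta\big)N\,\mathbb E\eta^3-o_{\mathbb P}(n^{1/3}).$$

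Discard $z$ if its block is contained in the block of another site $z'$ with $U_{z'}>0$. Given $(\omega,S,\eta_z)$, this happens with probability at most

$$3\,\mathbb E[r(\eta)^5;\eta>0]=O(\mathbb E\eta^5)=o(1).$$

So the discarded terms sum to $o_{\mathbb P}(n^{1/3})$.

Any two blocks are nested or disjoint, so the remaining blocks are disjoint. In each of them, reroute $\gamma$ through $z$ between the gates. This gains at least $U_z$. As $\beta$ is arbitrary,

$$\min\big(D(\eta),\,Z(\eta)-Z(0)\big)\ge\frac N{24}\,\mathbb E\eta^3-o_{\mathbb P}(n^{1/3}).\tag{16}$$

**Step 5. The upper bound.** Fix $h$ and a window. Consider the stationary problem with $\eta$ added only below the window. Let $Z'$ be its value, $\gamma$ its optimal path and $\Delta_z$ its deficits. The $\eta$-weight collected by $\gamma$ is at most $Z(2\eta)-Z(0)=O_{\mathbb P}(n^{1/3})$. So $\gamma$ is near-optimal, as in Step 4, and (15) applies.

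For $k$ in the window put $A(k)=h^{-3}\sum_{|z|=k}(h-\Delta_z)_+$. By Lemma 3, $\mathbb EA(k)^2\le C$.

Let $k$ be an inner level. By Lemma 3 again, outside an event of probability $C\sigma_0^{1/4}$, every site of deficit at most $h$ on level $k$ or on the two gates has offset within $2\sigma r^2$ of $\gamma$. If $\Delta_z\le h$, then all sites on the best path through $z$ have deficit at most $h$. Outside the exceptional event, such a site $z$ on level $k$ therefore lies in the tube and satisfies $\Delta_z\ge\Delta_z^{\gamma,\sigma}$.

It follows that $\mathbb EA(k)$ exceeds the mean of the $k$th summand of $V^\sigma$ by at most $C/M+CM\sigma_0^{1/4}\le C\beta$. Non-inner levels have proportion at most $4\beta$. By (15), crossings that are not good contribute at most $\beta+o(1)$ to the average. Hence

$$\frac1{K\ell}\sum_{k\in\text{window}}\mathbb EA(k)\le\frac1{24}+C\beta+o(1).\tag{17}$$

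Next we restore the impurities inside the window. By (9), adding $2\eta/\beta$ on the whole window raises the optimal value by a variable of mean $O(K\ell\,\mathbb E\eta^3)=O(h\Lambda^{-1/2})=o(h)$. The best value through $z$ is convex in the weights. With $\eta$ added below level $k=|z|$, it is therefore at most

$$(1-\beta/2)(Z'-\Delta_z)+(\beta/2)(Z'+o_{\mathbb P}(h)).$$

Thus, with probability tending to one, $\Delta_z^k\ge(1-\beta/2)\Delta_z-\beta h/2$ throughout the window. This implies

$$((1-\beta)h-\Delta_z^k)_+\le(h-\Delta_z)_+.$$

The second moment bound of Lemma 3 makes the exceptional event negligible in expectation. Summing (17) over the windows gives, uniformly in $h$,

$$\sum_{k=1}^N\mathbb E\sum_{|z|=k}((1-\beta)h-\Delta_z^k)_+\le\big(\tfrac1{24}+C\beta+o(1)\big)Nh^3.$$

Integrate over $(1-\beta)h$ with respect to the law of $\eta$, use the left side of (9), and let $\beta\to0$. We obtain

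$$\mathbb E[Z(\eta)-Z(0)]\le\frac N{24}\,\mathbb E\eta^3+o(n^{1/3}).$$

The variable $Z(\eta)-Z(0)$ is nonnegative and satisfies (16). It therefore equals $\frac N{24}\mathbb E\eta^3+o_{\mathbb P}(n^{1/3})$. Lemma 4 transfers the upper bound to $D(\eta)$, and (16) gives the lower bound. ∎

## Appendix E. Proof of Theorem 1

Take $v_n=\mathbf n$ and $\eta=I\xi$, and write $Y_n(\zeta)=(G_n+D(\zeta)-4n)/s_n$. All arguments also apply along subsequences.

**Step 1. Decomposition.** Assume $\mu_n\to\mu$. Choose $\delta_n\to0$ with $\mu_n[0,\delta_n]\to\mu\{0\}$. By (2), we can choose $h_n\to\infty$ with $n^{2/3}\varepsilon_nh_n^3\to0$. For $R>0$ and $K>1$ with $\mu\{1/K,K\}=0$, write $\eta=\eta^{(0)}+\eta^{(1)}+\eta^{(2)}+\eta^{(3)}$, where

- $\eta^{(0)}$ keeps the values in $[h_n,\delta_ns_n]$;
- $\eta^{(1)}$ keeps the values in $[s_n/K,Ks_n]$ at sites with $|d(z)|\le Rn^{2/3}$;
- $\eta^{(2)}$ keeps the same values at the other sites;
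- $\eta^{(3)}$ keeps the remaining values.

Then $\Theta_n(\eta^{(3)})\to\mu((0,1/K)\cup(K,\infty))$. Since $\Theta_n(\eta^{(0)})=2^{-7/3}n^{2/3}\,\mathbb E(\eta^{(0)})^3\to\mu\{0\}$, we also have

$$\frac{2n\,\mathbb E(\eta^{(0)})^3}{24\,s_n}\to\frac{\mu\{0\}}6=a.$$

**Step 2. The main part.** Making $\eta^{(0)}$ and $\eta^{(1)}$ independent changes their joint law by $O(\varepsilon_n)$ in total variation. The rescaled sites and values of $\eta^{(1)}$ converge to the Poisson process in (3), restricted to a bounded region. This restriction has finitely many points, with distinct times in $(0,1)$.

Let $b>0$. Decompose each path at the sites of $\eta^{(1)}$ that it visits. Apply (K1) and Proposition 1 to each of the finitely many possible segments. A segment of duration $t$ acquires the shift $b^3at$, and the durations along a path sum to one. Hence

$$Y_n\big(b\eta^{(0)}+b\eta^{(1)}\big)\Rightarrow\mathcal L_b^{K,R}+b^3a.\tag{18}$$

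Here $\mathcal L_b^{K,R}$ is (3) for the restricted process, with all rewards multiplied by $b$. As $K,R\to\infty$, it increases to a limit $\mathcal L_b$, and $\mathcal L_1=\mathcal L^\nu$.

**Step 3. Proof of (i).** By monotonicity and (8),

$$Y_n\big(b\eta^{(0)}+b\eta^{(1)}\big)\le Y_n(b\eta)\le Y_n\Big(\frac{b\eta^{(0)}+b\eta^{(1)}}{1-\kappa}\Big)+\frac{D(2b\eta^{(2)}/\kappa)+D(2b\eta^{(3)}/\kappa)}{s_n}.$$

Given $\beta>0$, Lemma 5 lets us choose first $K$ and then $R$ so that, for large $n$, the last term exceeds $\beta$ with probability at most $\beta$.

By (18), the upper bound shows that $Y_n(b\eta)$ is tight. The lower bound then shows that $\mathcal L_b<\infty$ almost surely. The function $b\mapsto\mathcal L_b$ is convex and finite, so it is continuous on $(0,\infty)$. Letting $\beta$ and $\kappa$ tend to zero gives $Y_n(b\eta)\Rightarrow\mathcal L_b+b^3a$. Lemma 6 and the same continuity prove (i).

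**Step 4. Very large impurities.** Suppose that $\mu_n[K_n,\infty)\ge\theta>0$ for some $K_n\to\infty$. Call $z$ *accessible* if

$$n/2\le|z|\le3n/2,\qquad\eta_z\ge K_ns_n,\qquad|d(z)|\le\tfrac14\sqrt{n\min(\eta_z,n)}.$$

The expected number of accessible sites is at least $c\theta$, so one exists with probability at least $1-e^{-c\theta}$. Choose it independently of $\omega$. By (K2), passing through it costs at most $\eta_z/4+O_{\mathbb P}(s_n)$. Thus $D(\eta/2)\ge K_ns_n/4-O_{\mathbb P}(s_n)$ on this event. By Lemma 6,

$$\liminf_n\mathbb P\{\bar T_n>y\}\ge1-e^{-c\theta}\quad\text{for every }y.\tag{19}$$

**Step 5. Proof of (ii).** Suppose that $\|\mu_n\|\to\infty$. Every subsequence has a further subsequence along which $\mu_n/\|\mu_n\|\to\bar\mu$ on $[0,\infty]$. If $\bar\mu\{\infty\}>0$, then (19) holds with every $\theta$, and $\bar T_n\to\infty$.

Otherwise, retain each entry of $\eta$ independently with probability $\theta/\|\mu_n\|$. By Lemma 6 and Step 3, $\bar T_n$ is asymptotically bounded below in law by $\mathcal L_{1/2}+a/8$, computed for the measure $\theta\bar\mu$. We show that this variable tends to infinity in probability with $\theta$.

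This is clear if $\bar\mu\{0\}>0$. If not, choose $u_0>0$ with $\bar\mu(u_0,\infty)>0$. Take $k$ interior points on the geodesic from $(0,0)$ to $(0,1)$. By continuity, they have neighbourhoods such that any chain through these neighbourhoods loses less than $u_0/4$. With probability tending to one as $\theta\to\infty$, each neighbourhood contains a Poisson point with $u>u_0$. Since $k$ is arbitrary, the claim follows.

Together with (19), this shows that tightness of $\bar T_n$ forces the measures $\mu_n$ to have bounded mass and to be tight. The converse follows from (i) and Prokhorov's theorem.

**Step 6. Proof of (iii) and (iv).** By (i) and (ii), every limit has the stated form. Conversely, given $(a,\nu)$, take

$$\nu_n=\nu|_{[1/K_n,K_n]}+6aK_n^3\,\delta_{1/K_n}.$$

Let $K_n\to\infty$ so slowly that $K_n\le n^{2/3}$ and the total mass of $\nu_n$ is $o(n)$. This defines an array (1) satisfying (2), and (i) gives the limit $\mathcal L^\nu+a$.

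We always have $\mathcal L^\nu+a\ge\mathcal L(0,0;0,1)$. Unless $a=0$ and $\nu=0$, the inequality is strict with positive probability, by the argument of Step 5 with $k=1$. So the limit is TW exactly when $\mu=0$. Together with (i) and (ii), this proves (iv). ∎

## Appendix F. Proof of Theorem 2

**Step 1. The measures $\mu_n$.** We may assume $\varepsilon_n>0$. Karamata's theorem gives, as $x\to\infty$,

$$\int_0^xy^p\,dF(y)\sim\frac{\alpha\,x^p\bar F(x)}{p-\alpha}\quad(p>\alpha),\qquad\int_x^\infty y^p\,dF(y)\sim\frac{\alpha\,x^p\bar F(x)}{\alpha-p}\quad(p<\alpha).$$

We use this with $p=3$ and $p=1/2$. In case (M1), $\mu_n/\theta_n$ converges weakly to $\min(u^3,u^{1/2})\,\alpha u^{-\alpha-1}du$. In case (M3), it converges to the restriction of this measure to $(0,\bar u)$. In case (M2), it converges to $\frac\alpha{3-\alpha}\delta_0$. In case (M4), $\|\mu_n\|\asymp\theta_n$. Theorem 1 now gives (i), (iii) and the first three cases of (ii).

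**Step 2. The tail in case (M1).** With probability at least $cy^{1/2-\alpha}$, there is a Poisson point with $t\in[1/4,3/4]$, $|x|\le\sqrt y$ and $u>7y$. Choose it independently of $\mathcal L$. By (K4), $\mathcal L(0,0;x,t)+\mathcal L(x,t;0,1)\ge-6y$ with conditional probability tending to one as $y\to\infty$. This proves the tail bound.

**Step 3. Case (M4).** Let $\theta_n\to\theta\in(0,\infty)$. The impurities of size at most $\delta n$ have expected total weight at most $C\delta^{1-\alpha}n$ for large $n$. The larger ones, rescaled by $n$, converge to finitely many Poisson points with distinct coordinates. The sum of all Poisson rewards is finite almost surely. Hence (K2) and Lemma 6 give $T_n/n\Rightarrow\mathcal A$ on letting $\delta,\kappa\to0$.

Clearly $\mathcal A\ge4$. A reward larger than 4 occurs with positive probability, so $\mathbb P\{\mathcal A=4\}<1$.

With probability tending to $e^{-\theta\delta^{-\alpha}}$, no impurity exceeds $\delta n$. Conditionally on this event, $\eta$ is i.i.d. on the square and $\limsup_n\Theta_n(\eta)\le C\theta\delta^{1/2-\alpha}$. For small $\delta$, Lemma 5(a) gives $D(\eta)\le s_n$ with conditional probability at least $1/2$. Therefore $\mathbb P\{\mathcal A=4\}\ge\frac12e^{-\theta\delta^{-\alpha}}>0$. ∎
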